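# Priors with Proportional Plug-and-Play and MAP Forces and Their Decisions in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) reconstruction with the posterior-mean denoiser $D_t$ of a prior $\pi=e^{-g}$ on $\mathbb R^n$ is regularized by the prior force $W_t=t^{-1}(D_t^{-1}-I)$. Maximum a posteriori (MAP) estimation is regularized by $\nabla g$. We ask for which priors the two agree up to a weight, $W_t=\lambda\nabla g$, at one noise variance $t$. For $\lambda>0$ we give a complete answer, without regularity or moment assumptions. There is no such prior for $\lambda<1$, and there are only Gaussians for $\lambda=1$. For each $\lambda>1$ there is exactly one on every convex body, and there are no others. For these non-Gaussian priors PnP is exactly MAP in every linear inverse problem. Their densities are comparable to a power of the volume of the Macbeath region, and as $\lambda\downarrow1$ their rescaled energies converge to the Cheng–Yau potential of the body. Negative factors also occur, and PnP then selects the *least* probable signal on every measurement fiber. Every convex body carries such a prior if and only if $\lambda<-(n-1)/2$.

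## 1 Introduction

PnP methods call a Gaussian denoiser where a splitting algorithm would call a proximal map [1]. They are modeled on MAP estimation, but the denoisers in use approximate posterior means. The posterior mean of a prior $\pi=e^{-g}$ is the proximal map of an energy that in general differs from $g$ [2].

Liang, Wen and Lu [3] express this difference through the *prior force* $W_t=t^{-1}(D_t^{-1}-I)$, where $D_t$ is the posterior mean at noise variance $t$. For data $y$ and a linear operator $A$, the PnP and MAP equations are

$$A^*(Ax-y)+\alpha W_t(x)=0,\qquad A^*(Ax-y)+\alpha'\nabla g(x)=0 .$$

They compare the resulting decisions on measurement fibers $S_y=\{u:Au=y\}$. For Gaussian priors the decisions coincide. For a prior with two modes they exhibit a fiber on which PnP selects a point of very low density.

The weights $\alpha,\alpha'$ are tuning parameters, so the two methods coincide as soon as their forces are positively proportional. This paper asks for which priors

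$$W_t=\lambda\nabla g \tag{1}$$

holds with a constant $\lambda\ne0$. We call such priors *balanced*. A positive factor makes PnP and MAP agree in every problem, and a negative factor makes their preferences opposite on every fiber.

An improper example suggests that Gaussians are not the only solutions. Take the density $x^a$ on $(0,\infty)$, with $a>-1$ and $a\neq0$, and formally set $t=\infty$. The posteriors are gamma laws, and the two forces are $-(a+1)/x$ and $-a/x$. Their ratio takes every value in $(-\infty,0)\cup(1,\infty)$. We show that both signs occur for proper priors, at every finite noise level and in every dimension.

### Main results

| factor | balanced priors | PnP decision on a fiber |
|---|---|---|
| $\lambda>1$ | exactly one on each convex body | most probable point |
| $\lambda=1$ | the Gaussians | most probable point |
| $0<\lambda<1$ | none | |
| $-\frac{n-1}2\le\lambda<0$ | at least one on a cube, none on a ball | least probable point |
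| $\lambda<-\frac{n-1}2$ | at least one on each convex body, unique if $\lambda<-1$ | least probable point |

*Agreement with MAP.* Theorem 3.3 classifies the balanced priors for all $\lambda>0$. The solutions with $\lambda>1$ are log-concave, and their densities are given explicitly up to bounded factors. For each of them, the posterior mean at variance $t$ equals the posterior mode at variance $\lambda t$, for every observation.

*Stability and limits.* For $\lambda>1$, a nearly balanced prior is close to a balanced one. A simple iteration converges to the balanced prior from any prior with the same convex support (Corollary 3.4). As $\lambda$ varies, these priors connect the uniform law to the Cheng–Yau potential (Theorem 3.5).

*Opposite decisions.* Theorem 4.1 constructs priors with $\lambda<0$ and finds the sharp threshold for their existence on all convex bodies. We do not obtain a complete classification for $-\max\{1,\frac{n-1}2\}\le\lambda<0$.

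### Relation to existing work

The posterior mean is represented as a MAP estimator for a *different* prior in [2, 4]. Okudo and Yano [5] match the two estimators asymptotically, also with a pair of priors. Equation (1) asks for an exact identity with one prior.

Liu [6] compares posterior means at different noise levels with each other. He shows that a common regularizer on a set of levels with an accumulation point forces a Gaussian prior. Characterizations of the normal law by medians and by symmetry in exponential families are given in [7]. Our case $\lambda=1$ is a statement of this kind and is needed to complete the classification. The main new results concern $\lambda\neq1$. We have not found non-Gaussian proper solutions of (1) in the literature.

Several tools are borrowed. Macbeath regions and their volume estimates come from [8, 9]. The case $b=0$ of Lemma 3.2(iii) is close to known comparisons between the entropic barrier [10] and half-space depth [11]. The word "balanced" and the fixed-point iteration follow the analogy with Donaldson's balanced metrics [12]. We use the touching argument for monotone schemes [13] and a blow-down in the manner of [14]. Backhoff, Wang and Zhang [15] relate entropy maximization over continuous martingales to the Cheng–Yau equation on a simplex.

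### Organization

Section 2 recalls the known structure and gives equivalent forms of (1). Sections 3 and 4 treat positive and negative factors, and Section 5 lists open problems. The longer proofs are in the appendix.

## 2 Balanced priors

### 2.1 Setting and notation

Fix $t>0$. A *prior* is a probability measure $\pi$ on $\mathbb R^n$ that is not supported in a hyperplane. A *domain* is a nonempty open convex set. The domain $\Omega$ of a prior is the interior of the convex hull of its support, and all reconstruction problems are posed on $\Omega$.

We write a density as $e^{-g}$, where $g$ is Borel with values in $(-\infty,\infty]$ and $g=\infty$ off $\Omega$. Statements about $g$ refer to some version of the density.

Let $\gamma_t$ be the density of $\mathcal N(0,tI)$, and put $p_t=\pi*\gamma_t$ and $E_t=-\log p_t$. The posterior mean is $D_t=I-t\nabla E_t$. We write $|E|$ for volume and $h(q)$ for differential entropy. *Gibbs' inequality* is $\int q\log(q/w)\ge-\log\int w$, for a probability density $q$ and $w\ge0$.

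### 2.2 Known structure

**Proposition 2.1** (Induced energy; [2], [3, Prop. 2.2, Rem. 3.3], [16, Thm. 3.6]). *Put*

$$\Lambda(\theta)=\log\int e^{\langle\theta,x\rangle-\|x\|^2/(2t)}\pi(dx),\qquad R_t=\Lambda^*-\frac{\|\cdot\|^2}{2t}.$$

*(i) The map $\nabla\Lambda$ is a real-analytic diffeomorphism of $\mathbb R^n$ onto $\Omega$. We have $D_t(z)=\nabla\Lambda(z/t)=\operatorname{prox}_{tR_t}(z)$, and $W_t=\nabla R_t$ on $\Omega$. The posterior with mean $u$ has covariance $\nabla^2\Lambda^*(u)^{-1}$.*

*(ii) For $u\in\Omega$,*

$$R_t(u)=\min_{q:\ \mathbb E_qX=u}\Big\{\mathrm{KL}(q\|\pi)+\frac1{2t}\mathbb E_q\|X-u\|^2\Big\}. \tag{2}$$

*In particular $R_t\ge0$ and $R_t\ge E_t-\frac n2\log(2\pi t)$.*

*(iii) If the prior is log-concave, then $R_t$ is convex.*

No moment assumption is needed here, because the Gaussian factor makes $\Lambda$ finite everywhere. We also use three classical theorems.

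**Proposition 2.2** (Covariance and Monge–Ampère theorems).

*(i) (Brascamp–Lieb; see [17].) If $q\propto e^{-V}$ is a probability density on a domain, with $V\in C^2$ and $\nabla^2V\succ0$, then $\operatorname{Cov}_q\preceq\mathbb E_q[(\nabla^2V)^{-1}]$.*

*(ii) (Jörgens–Calabi–Pogorelov; see [18].) A convex function on $\mathbb R^n$ whose Monge–Ampère measure is a positive multiple of Lebesgue measure is a quadratic polynomial.*

*(iii) (Cheng–Yau; see [19, Thm. 1.3].) Every bounded domain has a smooth convex potential $F_\Omega$ with $\det\nabla^2F_\Omega=e^{2F_\Omega}$ and $F_\Omega\to\infty$ at $\partial\Omega$.*

### 2.3 Equivalent forms of agreement

**Definition 2.3.** Let $\lambda\ne0$. A prior is *$(t,\lambda)$-balanced* if it has a density $e^{-g}$ with $R_t=\lambda g+c$ on $\Omega$ for a constant $c$.

Then $g$ is real analytic on $\Omega$ and (1) holds.

**Proposition 2.4** (Agreement of decisions). *Let $\pi=e^{-g}$.*

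*(i) (Penalized problems.) For $\lambda>0$ the following are equivalent.*

- *(a) The prior is $(t,\lambda)$-balanced.*
- *(b) For all $A$, $y$ and $\alpha>0$, the functions $\frac12\|Au-y\|^2+\alpha R_t(u)$ and $\frac12\|Au-y\|^2+\lambda\alpha g(u)$ have the same minimizers.*
- *(c) For every $z$, $D_t(z)$ minimizes $g(x)+\|x-z\|^2/(2\lambda t)$.*

*(ii) (Fibers.) Let $\pi=\pi_1\otimes\pi_2$, with $g$ finite and $C^1$ on $\Omega$. Then $R_t$ and $g$ have the same stationary points on every fiber if and only if $\pi$ is $(t,\lambda)$-balanced for some $\lambda\ne0$.*

*Proof.* (i) Clearly (a) implies (b). Taking $A=I$ and $\alpha=t$ in (b) gives (c).

Assume (c) and put $F=\lambda tg+\|\cdot\|^2/2$. Then $F^*(z)=\langle z,D_t(z)\rangle-F(D_t(z))$ is finite, and $D_t(z)\in\partial F^*(z)$ for all $z$. Hence $F^*(z)-t\Lambda(z/t)$ is constant. Evaluating at $u=D_t(z)$ shows that $F-t\Lambda^*$ is constant on $\Omega$, which is (a).

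(ii) Sufficiency is clear. Conversely, agreement on all lines through $u$ gives $W_t(u)=\lambda(u)\nabla g(u)$ with $\lambda(u)\ne0$. Both forces split into blocks, so $W_t^i(u_i)=\lambda(u)\nabla g_i(u_i)$ for $i=1,2$.

Neither $W_t^i$ vanishes identically, since a smoothed density cannot be constant. On the nonempty product set where both $\nabla g_i$ are nonzero, $\lambda(u)$ is determined by $u_1$ alone and by $u_2$ alone. It is therefore a constant $\lambda$. Where $\nabla g_i$ vanishes, so does $W_t^i$. Thus $W^i_t=\lambda\nabla g_i$ everywhere. ∎

By (ii), a constant factor is no restriction for priors with independent blocks, such as separable priors on wavelet coefficients.

## 3 Positive factors: PnP as exact MAP

### 3.1 The induced energy as an operator

For a domain $\Omega$, let $\mathcal C(\Omega)$ be the set of continuous $G:\Omega\to\mathbb R$ with $Z_G=\int_\Omega e^{-G}<\infty$. Define

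$$\mathcal RG(u)=\min_q\Big\{\int q\log(qe^{G})+\frac1{2t}\mathbb E_q\|X-u\|^2\Big\},$$

where $q$ ranges over probability densities on $\Omega$ with mean $u$. By (2), this is the induced energy of $e^{-G}/Z_G$ minus $\log Z_G$. Hence $\mathcal RG\ge-\log Z_G$, and $\mathcal RG+\|\cdot\|^2/(2t)$ is convex. The operator preserves order and commutes with adding constants, so it is $1$-Lipschitz in the supremum norm.

For $\lambda\ne1$ put $a=1/(\lambda-1)$, so that $\lambda a=a+1$. The substitution $G=g+ac$ turns Definition 2.3 into

$$\mathcal RG=\lambda G. \tag{3}$$

For $\lambda>1$ the solutions blow up at $\partial\Omega$. We compare them by dilation, as is customary for boundary blow-up problems.

**Lemma 3.1** (Comparison). *Let $\Omega\subseteq\Omega'$ be domains with $\Omega$ bounded. Let $G\in\mathcal C(\Omega)$ be bounded below, and let $G'\in\mathcal C(\Omega')$.*

*(i) If $0\in\Omega$ and $0<r<1$, then $\delta_r(G',G)=\sup_{u\in\Omega}\{G'(ru)-G(u)\}$ is finite, and*

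$$\delta_r(\mathcal RG',\mathcal RG)\le\delta_r(G',G)+n\log(1/r).$$

*(ii) If $\lambda>1$, $\mathcal RG'\ge\lambda G'$ and $\mathcal RG\le\lambda G$ on $\Omega$, then $G'\le G$ on $\Omega$.*

*Proof.* (i) The supremum $\delta_r=\delta_r(G',G)$ is finite because $r\overline\Omega$ is compact in $\Omega$. If $X\sim q$ is admissible for $\mathcal RG(u)$, the density $q_r$ of $rX$ is admissible for $\mathcal RG'(ru)$. Its variance is smaller, and $q_r(rx)e^{G'(rx)}\le r^{-n}e^{\delta_r}q(x)e^{G(x)}$.

(ii) Translate so that $0\in\Omega$. By (i), $\lambda\delta_r\le\delta_r+n\log(1/r)$. Thus $G'(ru)\le G(u)+an\log(1/r)$, and we let $r\uparrow1$. ∎

The rate of blow-up is determined by the largest subset of $\Omega$ that is symmetric about a given point, its Macbeath region. Put

$$\Omega_u=(\Omega-u)\cap(u-\Omega),\qquad v_\Omega(u)=|\Omega_u|,\qquad M=-\log v_\Omega .$$

**Lemma 3.2** (Macbeath volume). *Let $\Omega$ be a bounded domain.*

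*(i) The function $M$ is convex, bounded below and unbounded above.*

*(ii) For $0\le\beta<2/(n+1)$, we have $\int_\Omega v_\Omega^{-\beta}\le C_{n,\beta}|\Omega|^{1-\beta}$.*

*(iii) For $b>-2/(n+1)$, the function $\mathcal R(bM)-(b+1)M$ is bounded on $\Omega$. The bound is uniform for $b\in[0,1]$.*

Up to a bounded error, passing from the prior energy to the induced energy thus adds one copy of $M$. This selects the exponent $a$ in (3). The proof is in Appendix A.

### 3.2 The classification

**Theorem 3.3** (Balanced priors with a positive factor). *Let $n\ge1$ and $t>0$.*

*(i) For $0<\lambda<1$ there is no $(t,\lambda)$-balanced prior.*

*(ii) The $(t,1)$-balanced priors are the nondegenerate Gaussians.*

*(iii) For $\lambda>1$, every $(t,\lambda)$-balanced prior has a bounded domain. Every bounded domain $\Omega$ is the domain of exactly one such prior, $\pi_{\Omega,t,\lambda}$. It is log-concave, and its density lies between two positive multiples of $v_\Omega^{1/(\lambda-1)}$.*

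*Proof.* Parts (i) and (ii) are proved in Appendix B.

For existence in (iii), let $\Omega$ be bounded. By Lemma 3.2(iii), $T=\lambda^{-1}\mathcal R$ maps the complete metric space $aM+C_b(\Omega)$ into itself. It is a contraction with constant $1/\lambda$. Its fixed point $G_\Omega$ solves (3) and satisfies

$$\|G_\Omega-aM\|_\infty\le a\,\|\mathcal R(aM)-(a+1)M\|_\infty . \tag{4}$$

The iterates $T^k(aM)$ are convex by Proposition 2.1(iii), so $G_\Omega$ is convex. We set $\pi_{\Omega,t,\lambda}\propto e^{-G_\Omega}$.

Now take any balanced prior, with domain $\Omega$ and corresponding solution $G$ of (3). Since $R_t\ge0$, $G$ is bounded below. If $\Omega$ contains the ball $B(u,\rho)$, Lemma 3.1(ii) gives

$$G(u)\le G_{B(u,\rho)}(u)=G_{B(0,\rho)}(0).$$

An unbounded domain contains a half-cylinder. In that case $G$ would be bounded above on a set of infinite volume, contradicting $Z_G<\infty$. So $\Omega$ is bounded, and two applications of Lemma 3.1(ii) give $G=G_\Omega$. ∎

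Every compact convex constraint with nonempty interior therefore has a prior for which PnP at weight $\alpha$ is MAP at weight $\lambda\alpha$. On the cube $(-1,1)^n$ its density is comparable to $\prod_i(1-|x_i|)^{1/(\lambda-1)}$. On the unit ball it is comparable to $(1-\|x\|)^{(n+1)/(2\lambda-2)}$.

### 3.3 Stability and limits

**Corollary 3.4** (Stability and attraction). *Let $\lambda>1$.*

*(i) (Stability.) If $g$ is continuous on $\Omega$ and $|R_t-\lambda g-c|\le\eta$ there, then $\Omega$ is bounded and*

$$\Big|\log\frac{d\pi}{d\pi_{\Omega,t,\lambda}}\Big|\le\frac{2\eta}{\lambda-1}.$$

*(ii) (Attraction.) Let $\pi_0$ be any prior with bounded domain $\Omega$, possibly discrete. Let $\pi_{k+1}$ have density proportional to $\exp(-R_t^{\pi_k}/\lambda)$ on $\Omega$, where $R_t^{\pi_k}$ is the induced energy of $\pi_k$. Then $\pi_k\to\pi_{\Omega,t,\lambda}$ in total variation.*

*Proof.* (i) The functions $G_\pm=g+ac\pm a\eta$ are bounded below, with $\mathcal RG_-\ge\lambda G_-$ and $\mathcal RG_+\le\lambda G_+$. The ball argument above applies to $G_-$, so $\Omega$ is bounded. Lemma 3.1(ii) gives $G_-\le G_\Omega\le G_+$. Normalization costs at most another $a\eta$.

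(ii) Assume $0\in\Omega$. We have $\pi_k\propto e^{-G_k}$, where $G_1=R_t^{\pi_0}/\lambda\ge0$ and $G_{k+1}=TG_k$. By Lemma 3.1(i), both $\delta_r(G_k,G_\Omega)$ and $\delta_r(G_\Omega,G_k)$ have upper limit at most $an\log(1/r)$. Letting $r\uparrow1$ gives $G_k\to G_\Omega$ pointwise. The bound on $\delta_r(G_\Omega,G_k)$ for one $r$ also bounds the $G_k$ uniformly from below. Dominated convergence finishes the proof. ∎

The iteration in (ii) repeatedly uses the PnP energy as a new prior energy. Its limit depends on $\pi_0$ only through the convex hull of the support.

**Theorem 3.5** (The two ends of the family). *Fix $t$ and a bounded domain $\Omega$, and write $\pi_{\Omega,t,\lambda}=e^{-g_\lambda}$.*

*(i) As $\lambda\to\infty$, $\pi_{\Omega,t,\lambda}$ tends to the uniform law on $\Omega$ in total variation.*

*(ii) As $\lambda\downarrow1$, $(\lambda-1)g_\lambda\to F_\Omega-\min F_\Omega$ locally uniformly. On each fiber that meets $\Omega$, the common PnP and MAP decision tends to the minimizer of $F_\Omega$ on that fiber.*

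Part (i) follows from (4) and dominated convergence, since $a\to0$. Part (ii) is proved in Appendix C. The limiting decision does not depend on the noise level.

*Remark 3.6 (The score force).* The non-Gaussian solutions have no counterpart for the score force $\nabla E_t$ used in regularization by denoising. Suppose that $\pi$ has a finite second moment and $E_t=\lambda g+c$ on $\mathbb R^n$, with $\lambda>0$. Like every smoothed score, $\nabla E_t$ grows at most linearly.

The posterior kernel $Q$ maps $x$ to $z-t\lambda\nabla g(z)$, and it maps $\nabla g$ to $\lambda\nabla g$ [3, Prop. 2.2(iv)]. Hence $\psi(x)=(1-\lambda)x-t\lambda\nabla g(x)$ satisfies $Q\psi=\psi$. The kernel has a positive density and preserves the probability $\nu\propto p_t\pi$, and $\psi\in L^2(\nu)$. A stationary step $(X_0,X_1)$ then has $\mathbb E\|\psi(X_1)-\psi(X_0)\|^2=0$, so $\psi$ is constant. Thus $\lambda<1$ and $\pi$ is an isotropic Gaussian of variance $t\lambda/(1-\lambda)$.

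## 4 Negative factors: the least probable decision

If $R_t=\lambda g+c$ with $\lambda<0$, minimizing $R_t$ on $S_y\cap\Omega$ is the same as minimizing the prior density there. This holds for every operator and every datum.

**Theorem 4.1** (Balanced priors with a negative factor). *Let $t>0$ and $\lambda<0$.*

*(i) (Existence.) Every $(t,\lambda)$-balanced prior has a bounded domain. A bounded domain is the domain of such a prior if $\int_\Omega v_\Omega^{1/(\lambda-1)}<\infty$.*

*(ii) (All convex bodies.) If $\lambda<-(n-1)/2$, every bounded domain is the domain of such a prior. The density of each lies between two positive multiples of $v_\Omega^{1/(\lambda-1)}$. If also $\lambda<-1$, the prior is unique.*

*(iii) (Sharpness.) If $-(n-1)/2\le\lambda<0$, no such prior has a ball as its domain.*

*Proof.* Put $\mu=-\lambda$ and $\beta=1/(1+\mu)=-a$, so that $(1-\beta)/\mu=\beta$. In terms of $R=\lambda G$, equation (3) reads $R=\mathcal R(-R/\mu)$.

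(i) Since $R_t\ge0$, a balanced density is bounded below by a positive constant on $\Omega$. So $\Omega$ has finite volume and is bounded.

Now let $\Omega$ have diameter $d$. Let $\mathcal W$ be the set of functions $R$ on $\Omega$ for which $R+\|\cdot\|^2/(2t)$ is convex. Let $q_u$ be uniform on $u+\frac12\Omega_u$. For $R\in\mathcal W$, Jensen's inequality gives $\mathbb E_{q_u}R\ge R(u)-d^2/(2t)$. If $e^{R/\mu}$ is integrable, testing with $q_u$ therefore gives

$$\mathcal R(-R/\mu)\le-R/\mu+M+C_1,\qquad C_1=n\log2+\frac{(1+1/\mu)d^2}{2t}.$$

We damp the iteration so that the term $-R/\mu$ cancels:

$$\mathcal TR:=\beta R+(1-\beta)\,\mathcal R(-R/\mu)\le(1-\beta)(M+C_1). \tag{5}$$

By hypothesis $e^{\beta M}$ is integrable. Choose $C_2\ge\log\int_\Omega e^{\beta(M+C_1)}$ so large that

$$\mathcal K=\{R\in\mathcal W:\ -C_2\le R\le(1-\beta)(M+C_1)\}$$

is nonempty. This set is convex, and it is compact for locally uniform convergence. For $R\in\mathcal K$ we have $\mathcal R(-R/\mu)\ge-\log\int e^{R/\mu}\ge-C_2$. Together with (5), this gives $\mathcal T\mathcal K\subseteq\mathcal K$.

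If $R_k\to R$ in $\mathcal K$, the functions $\Lambda$ associated with the measures $e^{R_k/\mu}dx$ converge pointwise, by dominated convergence. They are finite and convex, so their conjugates converge locally uniformly on $\Omega$ [20, Thms. 7.17, 11.34]. Thus $\mathcal T$ is continuous. The Schauder–Tychonoff theorem gives a fixed point, which solves $R=\mathcal R(-R/\mu)$.

(ii) The condition on $\lambda$ says that $\beta<2/(n+1)$. Existence follows from (i) and Lemma 3.2(ii).

Any solution $R$ lies in $\mathcal W$, so (5) gives $R\le(1-\beta)(M+C_1)$. Monotonicity and Lemma 3.2(iii) then give

$$R=\mathcal R(-R/\mu)\ge\mathcal R(-\beta M)-\beta C_1\ge(1-\beta)M-C .$$

Hence $G=-R/\mu$ differs from $aM$ by a bounded function. Two solutions $G,G'$ are therefore at finite distance, and

$$\mu\|G-G'\|_\infty=\|\mathcal RG-\mathcal RG'\|_\infty\le\|G-G'\|_\infty .$$

For $\mu>1$ they coincide.

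(iii) Here $n\ge2$. We use only the entropy term of (2), so we may take the unit ball. For any prior on it and any $\theta$, Gibbs' inequality gives $e^{-R_t(u)}\le\int e^{\langle\theta,x-u\rangle}\pi(dx)$.

Take $u=(1-s)\omega$ and $\theta=\omega/s$, with $0<s<1$ and $\omega$ uniform on the sphere. The spherical mean of $e^{\langle\omega,x\rangle/s}$ increases with $\|x\|$, so

$$\mathbb E_\omega e^{-R_t((1-s)\omega)}\le e\,\mathbb E_\omega e^{(\omega_1-1)/s}\le Cs^{(n-1)/2}.$$

By Jensen's inequality,

$$\mathbb E_\omega e^{R_t((1-s)\omega)/\mu}\ge C^{-1/\mu}s^{-(n-1)/(2\mu)}\ge C^{-1/\mu}s^{-1}.$$

Thus $e^{R_t/\mu}$ is not integrable and cannot be a multiple of the density. ∎

On the cube, $v_\Omega=2^n\prod_i(1-|x_i|)$, so (i) applies for every $\lambda<0$. Existence in the range of (iii) therefore depends on the shape of the body. For $n\ge3$, part (ii) gives uniqueness throughout its range.

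## 5 Conclusions and open problems

Apart from Gaussians, the priors for which PnP is MAP up to a constant weight are indexed by a convex body and a factor $\lambda>1$. The same equation has solutions with $\lambda<0$. For them, the improbable decision observed in [3] occurs on every fiber. Two questions remain.

1. *Small negative factors.* We do not know exactly which bodies carry a balanced prior for $-(n-1)/2\le\lambda<0$. Uniqueness is open for $-\max\{1,(n-1)/2\}\le\lambda<0$.
2. *Variable factors.* Without a product structure, agreement of stationary points on fibers only requires parallel forces. Radial priors have parallel forces at every $t$, and so do Gaussians. Are these the only such priors for $n\ge2$?

## A Proof of Lemma 3.2

(i) We have $\Omega_{(1-s)u+sw}\supseteq(1-s)\Omega_u+s\Omega_w$, so $M$ is convex by the Brunn–Minkowski inequality. Also $v_\Omega\le|\Omega|$. Finally, $\Omega_u$ is uniformly bounded and lies in a slab of width $2\operatorname{dist}(u,\partial\Omega)$, so $M\to\infty$ at the boundary.

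(ii) Let $\beta>0$, and let $B$ be the centered ball with $|B|=|\Omega|$. Since $v_\Omega(x)=(1_\Omega*1_\Omega)(2x)$, we have $\int_\Omega v_\Omega=\int_Bv_B$. Riesz's rearrangement inequality [21, Thm. 3.7] gives $\int_Ev_\Omega\le\int_{E^*}v_B$, where $E^*$ is the centered ball of volume $|E|$.

Taking $E=\{v_\Omega>s\}$ yields $\int_\Omega(v_\Omega-s)_+\le\int_B(v_B-s)_+$ for $s>0$. Equality of the volumes and of the integrals turns this into

$$\int_\Omega(s-v_\Omega)_+\le\int_B(s-v_B)_+ .$$

Integrating against $\beta(\beta+1)s^{-\beta-2}ds$ gives $\int_\Omega v_\Omega^{-\beta}\le\int_Bv_B^{-\beta}=C_{n,\beta}|B|^{1-\beta}$. On the unit ball $v_B(x)$ is comparable to $(1-\|x\|)^{(n+1)/2}$, so the constant is finite.

(iii) *Upper bound.* Let $q_u$ be uniform on $u+\frac12\Omega_u$, so that $-h(q_u)=M(u)+n\log2$. For $x$ in this set, $\Omega_x\supseteq\frac12\Omega_u$. Together with Jensen's inequality this gives $M(u)\le\mathbb E_{q_u}M\le M(u)+n\log2$. With $d=\operatorname{diam}\Omega$,

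$$\mathcal R(bM)\le(b+1)M+(1+|b|)n\log2+d^2/(2t).$$

*Lower bound.* Let $q$ be any density on $\Omega$ with mean $u$, and let $\|\cdot\|_u$ be the norm with open unit ball $\Omega_u$. If $\xi$ lies in the polar set $(\Omega-u)^\circ$, then $\langle\xi,X-u\rangle$ is centered and at most $1$. Hence $\mathbb E_q|\langle\xi,X-u\rangle|\le2$. This bound extends to the convex hull of $\pm(\Omega-u)^\circ$, which is $\Omega_u^\circ$.

An Auerbach basis provides $\xi_1,\dots,\xi_n\in\Omega_u^\circ$ with $\|x\|_u\le\sum_i|\langle\xi_i,x\rangle|$. Therefore $\mathbb E_q\|X-u\|_u\le2n$. For $b=-\beta\le0$, Gibbs' inequality now gives

$$\int q\log(qe^{bM})\ge-2n-\log\int_\Omega e^{-\|x-u\|_u}\,v_\Omega(x)^{-\beta}dx .$$

The domain $K_j=\Omega\cap(u+j\Omega_u)$ has volume at most $j^nv_\Omega(u)$, and $v_\Omega\ge v_{K_j}$ on $K_j$. By (ii), the last integral is at most

$$\sum_{j\ge1}e^{1-j}\,C_{n,\beta}|K_j|^{1-\beta}\le C\,v_\Omega(u)^{1-\beta}.$$

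Thus $\mathcal R(bM)\ge(b+1)M-C$. For $b>0$, combine the case $b=0$ with $\mathbb E_qM\ge M(u)$. ∎

## B Proof of Theorem 3.3(i) and (ii)

### B.1 The case $0<\lambda<1$

*Strategy.* The equation forces the convex envelope of $g$ to be bounded. We show that it must grow both at infinity and at a boundary.

*Step 1: exponential decay.* Put $f=e^{-g}$. Proposition 2.1(ii) gives $f\le Cp_t^{1/\lambda}$ on $\mathbb R^n$. The function $p_t$ is bounded and tends to zero at infinity. So $f$ is bounded, and $f\le p_t/(2\kappa)$ outside a ball, where $\kappa=\int e^{\|x\|}\gamma_t(x)dx$.

Let $w_N=\min\{e^{\|x\|},N\}$ and $m_N=\sup w_Nf<\infty$. Since $w_N(x)\le w_N(x')e^{\|x-x'\|}$, we have $w_Np_t\le\kappa m_N$. Thus $m_N\le\max\{C',m_N/2\}$, with $C'$ independent of $N$. It follows that $g\ge\|x\|-\log C'$.

*Step 2: the convex envelope.* Let $\bar g$ be the largest convex minorant of $g$ on $\Omega$. The inequalities of Jensen and Gibbs give

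$$\lambda g+c=\mathcal Rg\ge\bar g-\tfrac n2\log(2\pi t).$$

The right side is convex, so $g$ may be replaced by $\bar g$ on the left. Since $\lambda<1$, $\bar g$ is bounded above. By Step 1, $\Omega$ is then bounded.

Lemma 3.2(iii) with $b=0$ now gives $\lambda g+c\ge\inf g+M-C$. Hence $\bar g\ge M/\lambda-C''$, which is unbounded. This is a contradiction. ∎

### B.2 The case $\lambda=1$

Gaussians are balanced by [3, Prop. 2.5]. Conversely, assume $R_t=g+c$.

*Strategy.* Repeated sampling from the posterior with a given mean defines a martingale. Covariance inequalities along it control the Hessian at one point by the behavior at infinity. That behavior is governed by a Monge–Ampère equation.

On $\Omega$ put $\phi=g+\|\cdot\|^2/(2t)=\Lambda^*-c$ and $H=\nabla^2\phi\succ0$. Let

$$\mathcal B(x,u)=\phi(x)-\phi(u)-\langle\nabla\phi(u),x-u\rangle\ge0,$$

with $\mathcal B=\infty$ for $x\notin\Omega$. The posterior with mean $u$ has density

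$$k(u,x)=e^{c-\mathcal B(x,u)} \tag{6}$$

and covariance $H(u)^{-1}$. Let $\mathcal P$ be the Markov operator with kernel $k$. Let $(U_j)$ be its chain, started at an arbitrary $u\in\Omega$.

*Step 1: uniform bounds on $H$.* Convexity gives $\mathcal B(u+w/2,u)\le\mathcal B(u+w,u)/2$. A change of variables then gives $\mathbb Ee^{\mathcal B(U_1,u)/2}\le2^n$. By Jensen's inequality,

$$\mathcal P\phi(u)-\phi(u)=\mathbb E\,\mathcal B(U_1,u)\le2n .$$

Since $\phi\ge\|\cdot\|^2/(2t)-c$, we obtain $\mathbb E\|U_N\|^2\le2t(\phi(u)+c+2nN)$. So $(U_j)$ is a square-integrable martingale.

Proposition 2.2(i) gives $H^{-1}\preceq\mathcal P(H^{-1})$. Therefore

$$\operatorname{Cov}U_N=\sum_{j<N}\mathbb E\,H(U_j)^{-1}\succeq NH(u)^{-1}. \tag{7}$$

Letting $N\to\infty$ yields $\operatorname{Tr}H(u)^{-1}\le4nt$. Also, $k\le e^c$ and the Gaussian entropy bound give

$$-c\le h(k(u,\cdot))\le\tfrac12\log\det\big(2\pi eH(u)^{-1}\big).$$

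Thus the eigenvalues of $H$ are bounded below and their product is bounded above. Hence $\kappa_-I\preceq H\preceq\kappa_+I$ for constants $\kappa_\pm>0$. In particular $\Lambda$ is strongly convex, so $\Omega=\mathbb R^n$, and $k(u,x)\le e^{c-\kappa_-\|x-u\|^2/2}$.

*Step 2: a second martingale.* Put $\Theta_j=\nabla\phi(U_j)$. Integration by parts in (6) gives

$$\mathbb E\Theta_1=\Theta_0,\qquad\operatorname{Cov}(\Theta_1,U_1)=I,\qquad\operatorname{Cov}\Theta_1=\mathcal PH(u).$$

Since $\operatorname{Cov}(\Theta_1-H(u)U_1)\succeq0$, it follows that $\mathcal PH\succeq H$. Summing over martingale increments gives $\operatorname{Cov}\Theta_N\succeq NH(u)$ and $\operatorname{Cov}(\Theta_N,U_N)=NI$. With (7), every symmetric matrix $Q$ satisfies

$$N^{-1}\operatorname{Cov}(\Theta_N-QU_N)\succeq(H(u)-Q)\,H(u)^{-1}(H(u)-Q). \tag{8}$$

*Step 3: the blow-down is quadratic.* Let $\phi_N(x)=\phi(\sqrt Nx)/N$. By Step 1, a subsequence converges in $C^1_{\rm loc}$ to a strongly convex $\phi_\infty$ with Lipschitz gradient and $\nabla\phi_\infty(0)=0$. We work along this subsequence.

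Let $x_0$ be a point at which $\phi_\infty$ is twice differentiable, with Hessian $Q_0$. For $0<\epsilon<\kappa_-$, let $P_\pm$ be its second-order Taylor polynomial with the Hessian replaced by $Q_0\pm\epsilon I$. On some closed ball of radius $2\rho$ about $x_0$, the function $\phi_\infty-P_-$ has a strict minimum at $x_0$. Minimizers $x_N$ of $\phi_N-P_-$ on this ball tend to $x_0$. With $u_N=\sqrt Nx_N$, we get for large $N$

$$\mathcal B(u_N+w,u_N)\ge\tfrac12w^\top(Q_0-\epsilon I)w\qquad(\|w\|\le\rho\sqrt N).$$

By (6), $\int e^{-\mathcal B(x,u_N)}dx=e^{-c}$. The Gaussian tail bound of Step 1 controls the remaining $w$, so

$$e^{-c}\le(2\pi)^{n/2}\det(Q_0-\epsilon I)^{-1/2}.$$

Maximizers of $\phi_N-P_+$ give the reverse inequality with $Q_0+\epsilon I$. Hence $\det\nabla^2\phi_\infty=(2\pi)^ne^{2c}$ almost everywhere.

Because $\nabla\phi_\infty$ is Lipschitz and injective, the area formula identifies this constant with the density of the Monge–Ampère measure. By Proposition 2.2(ii), $\nabla\phi_\infty(x)=Qx$ for a symmetric matrix $Q$.

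*Step 4: return to the starting point.* The increments of $(U_j)$ have uniformly bounded fourth moments. By Burkholder's inequality, $Y_N=U_N/\sqrt N$ is bounded in $L^4$. Moreover,

$$(\Theta_N-QU_N)/\sqrt N=\nabla\phi_N(Y_N)-QY_N .$$

The maps $x\mapsto\nabla\phi_N(x)-Qx$ tend to zero locally uniformly and are bounded by $C(1+\|x\|)$. So the left side of (8) tends to zero, and $H(u)=Q$. Since $u$ was arbitrary, $g$ is quadratic and $\pi$ is Gaussian. ∎

## C Proof of Theorem 3.5(ii)

*Strategy.* After rescaling, (3) is a monotone approximation of $\frac12\log\det\nabla^2F=F$. We compare its solution with the Cheng–Yau potentials of slightly larger and smaller domains.

Assume $0\in\Omega$ and $\epsilon=\lambda-1\le1$. Put $\ell_\epsilon=\frac n2\log(2\pi\epsilon)$ and

$$V_\epsilon=\epsilon G_\Omega+\ell_\epsilon,\qquad\mathcal L_\epsilon F=\mathcal R(F/\epsilon)-F/\epsilon+\ell_\epsilon .$$

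For $G=(F-\ell_\epsilon)/\epsilon$ we have $\mathcal RG-\lambda G=\mathcal L_\epsilon F-F$. Thus $\mathcal L_\epsilon V_\epsilon=V_\epsilon$, and Lemma 3.1(ii) applies to this equation. Adding a constant to $F$ does not change $\mathcal L_\epsilon F$.

The function $F^r(x)=F_\Omega(x/r)-n\log r$ solves $\frac12\log\det\nabla^2F^r=F^r$ on $r\Omega$.

*Step 1: lower bound.* Fix $r>1$ and restrict $F^r$ to $\Omega$. It is smooth and strongly convex on a neighborhood of $\overline\Omega$. Gibbs' inequality and Laplace's method give, uniformly for $u\in\Omega$,

$$\mathcal L_\epsilon F^r(u)\ge\ell_\epsilon-\log\int_\Omega e^{-[F^r(x)-F^r(u)-\langle\nabla F^r(u),x-u\rangle]/\epsilon}dx\ge F^r(u)-o(1).$$

By comparison, $V_\epsilon\ge F^r-o(1)$ uniformly on $\Omega$.

*Step 2: a local upper bound.* On the cube $(-\rho,\rho)^n$ put $\chi(x)=-\sum_i\log(\rho^2-x_i^2)$. Let $q$ be uniform on the box with center $u$ and sides $\sqrt\epsilon(\rho-|u_i|)$. Averaging opposite points of the box gives

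$$\mathbb E_q\chi-\chi(u)\le-n\log(1-\epsilon/4)\le n\epsilon .$$

Also $-h(q)\le\chi(u)+n\log(2\rho)-\frac n2\log\epsilon$. Hence $\mathcal L_\epsilon\chi\le\chi+C$, with $C$ independent of $\epsilon$. Comparison on translated cubes inside $\Omega$ bounds $V_\epsilon$ from above on each compact subset, uniformly in $\epsilon$.

*Step 3: the sharp upper bound.* Fix $r<1$. Since $F^r\to\infty$ at the boundary of $r\Omega$, the function $V_\epsilon-F^r$ attains its maximum $m_\epsilon$ over $r\Omega$ at some point $u_\epsilon$. By Steps 1 and 2, these points stay in a compact subset of $r\Omega$.

Test $\mathcal L_\epsilon F^r(u)$ with $\mathcal N(u,\epsilon\nabla^2F^r(u)^{-1})$ conditioned on $\|x-u\|\le\epsilon^{2/5}$. This law $q$ has mean $u$ and variance $O(\epsilon)$. Uniformly on compact subsets of $r\Omega$,

$$\frac{\mathbb E_qF^r-F^r(u)}{\epsilon}=\frac n2+o(1),\qquad h(q)=\ell_\epsilon+\frac n2-F^r(u)+o(1).$$

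So $\mathcal L_\epsilon F^r\le F^r+o(1)$ there. We have $V_\epsilon\le F^r+m_\epsilon$ on $r\Omega$, with equality at $u_\epsilon$. Monotonicity gives

$$V_\epsilon(u_\epsilon)=\mathcal L_\epsilon V_\epsilon(u_\epsilon)\le\mathcal L_\epsilon F^r(u_\epsilon)\le F^r(u_\epsilon)+o(1),$$

that is, $m_\epsilon\le o(1)$.

*Step 4: normalization.* Letting $r\to1$ in Steps 1 and 3 gives $V_\epsilon\to F_\Omega$ locally uniformly. With the uniform bound of Step 1, this implies $\epsilon\log\int_\Omega e^{-V_\epsilon/\epsilon}\to-\min F_\Omega$. Therefore

$$\epsilon g_\lambda=V_\epsilon+\epsilon\log\int_\Omega e^{-V_\epsilon/\epsilon}\longrightarrow F_\Omega-\min F_\Omega .$$

On a fiber meeting $\Omega$, the function $F_\Omega$ has a unique minimizer, and it lies in $\Omega$. The $g_\lambda$ are convex, so their minimizers on the fiber converge to it. ∎

## References

[1] S. V. Venkatakrishnan, C. A. Bouman, B. Wohlberg. Plug-and-play priors for model based reconstruction. *IEEE GlobalSIP*, 2013.

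[2] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* 59, 2011.

[3] W. Liang, C. Wen, J. Lu. The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183.

[4] R. Gribonval, M. Nikolova. On Bayesian estimation and proximity operators. *Appl. Comput. Harmon. Anal.* 50, 2021.

[5] M. Okudo, K. Yano. Matching prior pairs connecting maximum a posteriori estimation and posterior expectation. arXiv:2312.09586.

[6] K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926.

[7] G. Letac, L. Mattner, M. Piccioni. The median of an exponential family and the normal law. arXiv:1708.03789.

[8] A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.* 56, 1952.

[9] I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.

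[10] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.

[11] M. Pafis. Cramér transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972.

[12] S. K. Donaldson. Some numerical results in complex differential geometry. *Pure Appl. Math. Q.* 5, 2009.

[13] G. Barles, P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4, 1991.

[14] L. Caffarelli, Y. Y. Li. A Liouville theorem for solutions of the Monge–Ampère equation with periodic data. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 21, 2004.

[15] J. Backhoff, Z. Wang, X. Zhang. Exciting games and Monge–Ampère equations. arXiv:2412.01995.

[16] L. D. Brown. *Fundamentals of Statistical Exponential Families.* IMS, 1986.

[17] S. G. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 2000.

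[18] A. Figalli. *The Monge–Ampère Equation and Its Applications.* EMS, 2017.

[19] D. J. F. Fox. A Schwarz lemma for Kähler affine metrics and the canonical potential of a proper convex cone. arXiv:1206.3176.

[20] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis.* Springer, 1998.

[21] E. H. Lieb, M. Loss. *Analysis*, 2nd ed. AMS, 2001.
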